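# Every Noise Model Has an Optimal Boosting Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** BrownBoost rests on the idea that a boosting algorithm can resist noise by using a non-convex potential. We prove that this approach is universal. A noise model is any convex set of joint distributions for an unknown weighted vote and the conditional mean of the label. For every such model we construct a single potential function, all of whose stationary points have essentially the smallest error that can be guaranteed with a sub-exponential number of calls to a weak learner. The comparison is with all learners that reach the base class through such calls, including those that use unlimited computation and hypotheses of arbitrary form.

For symmetric models of label noise, the potential is a non-increasing function of the margin and the output is a weighted majority vote, randomized near ties. At any fixed accuracy, the number of labeled examples is also optimal up to a constant factor. We give a formula for the optimal error. It shows that label noise can be overcome completely if and only if its rate is monotone in the margin.

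**Keywords:** boosting, non-convex potentials, label noise, BrownBoost, oracle lower bounds

## 1. Introduction

Most boosting algorithms maintain a weighted vote and greedily decrease the average of a potential function of the margins. Freund (2001) argued that on noisy data the potential should be non-convex, so that the algorithm gives up on examples with very negative margins. His algorithm, BrownBoost, derives such a potential from a "bet" on the amount of noise. He left open the problem of formalizing its resistance to noise and characterizing the types of noise it overcomes. Behind this problem is a more general one: how much noise can be overcome by choosing the right potential, and could an entirely different algorithm overcome more?

Long and Servedio (2010) showed that random classification noise defeats boosters based on convex potentials that decrease to zero. The evidence in favor of BrownBoost and its successor RobustBoost has been experimental (Freund, 2009; Cheamanunkul, Ettinger, & Freund, 2014). Boosters for noise-tolerant weak learners have instead used branching programs or other elaborate combining rules (Kalai & Servedio, 2005; Diakonikolas et al., 2021). The second of these papers calls for a general theory of boosting for noise that lies between the random and the adversarial.

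For linear classifiers, good weighting functions have been found one noise model at a time. For Massart noise, Diakonikolas, Gouleakis, and Tzamos (2019) gave an improper learner and showed that minimizing a convex surrogate does not suffice. Proper learners were given by Chen et al. (2020), Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024). Stationary points of a sigmoidal loss were analyzed, under distributional assumptions, by Diakonikolas et al. (2020). For adversarial noise, Ben-David et al. (2012) showed that the hinge loss is within a factor of two of the best *convex* loss.

In this paper we treat all noise models at once and compare potential boosting with all other learners. As in the work of Long and Servedio, the labels are related to an unknown vote over a base class, and the learner can ask for the best base hypothesis under any weighting. Our main result, Theorem 5, says the following.

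> If any learner can guarantee error $v$ under a noise model, with a number of calls that is sub-exponential in the description length of a base hypothesis, then greedy descent on one fixed potential guarantees error $v+\epsilon$, with polynomial overhead.

Thus nothing is lost by restricting attention to a single vote and a single potential. For symmetric label noise, a one-pass version of the algorithm matches the number of labeled examples of its competitor up to a factor that depends only on $\epsilon$. The result concerns the approach behind BrownBoost. We make no claim about its particular potential.

Several ingredients come from earlier work. Potentials were derived from games by Freund (1995), Schapire (2001) and Balsubramani and Freund (2016). The inequality that our potentials satisfy has the form of the certificates used by Chen et al. and Chandrasekaran et al. Partitions with small covariances arise in boosting by branching programs (Mansour & McAllester, 2002; Kalai, 2004), and were identified with multicalibration by Gopalan et al. (2022). Hiding useful hypotheses behind random ones is an established way to prove oracle lower bounds; see Okoroafor (2026) for a recent example. Our contribution is to show that such partitions are the only obstacle to a good potential, and that each of them is an obstacle to every learner. In this respect the result is analogous to Raghavendra's (2008) theorem on constraint satisfaction.

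Section 2 explains the idea and Section 3 gives the definitions. In Section 4 we construct the potential and analyze the algorithm. Section 5 proves the lower bound. Section 6 reduces the number of examples and derives the main theorem. In Section 7 we determine which noise can be overcome and when giving up is useful. Section 8 removes the need to know the model of label noise, and Section 9 lists open problems.

## 2. Derivation

This section is informal and is not used in the proofs.

Let $f^*$ be the unknown vote and $f$ the current one. A potential $\phi(z,y)$ gives the example $(x,y)$ the signed weight $w(f(x),y)$, where $w=-\partial\phi/\partial z$. If $f$ moves towards $f^*$, the average potential falls at the rate

$$\mathrm{gap}(f)=E\big[w(f(x),y)\,(f^*(x)-f(x))\big].$$

Since $f^*$ is an average of base hypotheses, a positive gap means that some base hypothesis makes progress. We therefore want the gap to be positive whenever the error of $f$ is too large.

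When is this impossible? The weight depends only on $f(x)$ and $y$. Suppose that on each level set of $f$, the mean of $f^*$ equals $f$ both on the positive examples and on the negative ones. Then the gap is zero for every potential. In this situation $f^*$ is *uncorrelated with the label inside each level set*.

Two facts make this observation decisive. First, by the minimax theorem, one potential makes progress in all other situations simultaneously. Second, in this situation each constituent of $f^*$ can be made to look like a random function that knows only the level set. If the base class contains many such random functions, the weak learner will never reveal a useful one, whatever algorithm is calling it.

## 3. Preliminaries

The instance space $X$ is finite, and no bound depends on its size. Labels are in $\{-1,+1\}$. A prediction $\hat y\in[-1,1]$ stands for a random label with mean $\hat y$, so its error is $(1-y\hat y)/2$. The base class $H\subseteq\{-1,+1\}^X$ is closed under negation and has VC dimension $d$. A *vote* is a convex combination of members of $H$.

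Given instances $x_j$ and real weights $w_j$, a *$(\rho,\tau)$-weak learner* returns $h\in H$ such that

$$\sum_j w_jh(x_j)\ \ge\ \rho\max_{h'\in H}\sum_j w_jh'(x_j)-\tau\sum_j|w_j|.$$

The sign of $w_j$ plays the role of the label. Here $0<\rho\le1$, and we write $R=1/\rho$. The weak learner is *exact* if $\rho=1$ and $\tau=0$.

A *problem* consists of a class $H$, a distribution of examples $(x,y)$, and a reference vote $f^*$. Its *profile* is the distribution of the pair

$$u=f^*(x),\qquad q=E[y\mid x].$$

A *noise model* $\mathcal M$ is a non-empty convex set of finitely supported distributions on $[-1,1]^2$. A problem belongs to $\mathcal M$ if its profile does. Convexity says that a mixture of two admissible populations is admissible. A single profile is a noise model. We say that $\mathcal M$

- is a model of *label noise* if $uq\ge0$ always, so that $\mathrm{sign}(f^*)$ is flipped with probability at most $1/2$;
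- is *symmetric* if it is closed under $(u,q)\mapsto(-u,-q)$;
- has *size $N$* if $u$ is always an average of $N$ signs.

Random classification noise, Massart noise, Tsybakov noise and generalized linear models with an odd increasing link are symmetric models of label noise, with or without a margin condition $|u|\ge\gamma$. Adversarial noise, defined by $\Pr[yu<\gamma]\le\eta$, is also a noise model.

A *partition* of a profile is a finitely valued random variable $Z$, jointly distributed with $(u,q)$. The label has mean $q$ given $(u,q,Z)$. We call the values of $Z$ *cells*, and define

$$\mathrm{err}(Z)=E\,\frac{1-|E[q\mid Z]|}{2},\qquad \mathrm{cov}(Z)=E\,\big|\mathrm{Cov}(u,q\mid Z)\big|.$$

The first quantity is the error of predicting the majority label in each cell. The central quantity of the paper is

$$V_s(\mathcal M)=\sup\{\mathrm{err}(Z):\ Z\text{ is a partition of a profile in }\mathcal M,\ \mathrm{cov}(Z)\le s\}.$$

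We write $V_s$ when the model is clear. As $\mathrm{err}(Z)\le1/2$, for $s>0$ every partition satisfies

$$\mathrm{err}(Z)-\frac{\mathrm{cov}(Z)}{2s}\le V_s.\tag{1}$$

To *dissolve* a cell is to split it according to the value of $(u,q)$. The new cells have covariance zero. Per unit of mass, the error decreases by

$$\tfrac12\big(E|q|-|Eq|\big)=\min(Eq^+,Eq^-),\tag{2}$$

where the expectations are within the old cell and $q^\pm=\max(\pm q,0)$.

We use the following standard facts (see Bartlett & Mendelson, 2002). The Rademacher complexity of $H$ on $m$ examples is $O(\sqrt{d/m})$, and the class of votes has the same complexity. If a loss is bounded by $B$ and is $\Lambda$-Lipschitz in the value of the vote, then with probability $1-\delta$ its empirical and true means differ by $O(\Lambda\sqrt{d/m}+B\sqrt{\ln(2/\delta)/m})$, uniformly over all votes.

## 4. The algorithm

We first construct the weighting function $w$, together with an output rule $\psi$ that converts the value of the vote into a prediction. The potential is $\phi(z,y)=-\int_0^zw(t,y)\,dt$. We write $\mathrm{gap}(f)=E[w(f(x),y)(f^*(x)-f(x))]$.

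**Theorem 1.** *Let $\mathcal M$ be a noise model, $0<s,\epsilon\le1$ and $R\ge1$.*

(a) *There are functions $w:[-R,R]\times\{-1,+1\}\to[-1/s,1/s]$ and $\psi:[-R,R]\to[-1,1]$, with $w$ being $4/(\epsilon s^2)$-Lipschitz in its first argument, such that for every problem in $\mathcal M$ and every function $f:X\to[-R,R]$,*

$$\mathrm{error}(\psi\circ f)\le V_s+\epsilon+\mathrm{gap}(f).\tag{3}$$

(b) *If $\mathcal M$ is a symmetric model of label noise, one can take $w(z,y)=yW(yz)$ with $W\ge0$, and $\psi(z)=\max(-1,\min(1,z/s))$.*

If a vote is a stationary point of the expected potential over the set of votes, then its gap is at most zero and its error is at most $V_s+\epsilon$. In case (b) the potential is a non-increasing function of the margin $yf(x)$, the examples keep their labels, and the output is the weighted majority unless $|f(x)|<s$. In case (a) some examples may be relabeled, as in Kalai and Kanade (2009).

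**Proof:** Let $\kappa=s/\lceil1/\epsilon\rceil$. Let $G$ be the smallest symmetric grid of multiples of $\kappa$ whose range covers $[-R,R]$. Consider the following game. One player chooses a finitely supported distribution $P$ of triples $(u,q,g)$, where $g\in G$ and the distribution of $(u,q)$ is in $\mathcal M$. The other chooses the values of $w$ and $\psi$ on $G$, within the stated ranges. With $y$ drawn with mean $q$, the payoff is

$$\Gamma(P;w,\psi)=E\left[\frac{1-y\psi(g)}2-w(g,y)(u-g)\right].$$

We show that every $P$ has a response with payoff at most $V_s$. Regard $g$ as a partition, and let $p(g)=E[q\mid g]$ and $c(g)=\mathrm{Cov}(u,q\mid g)$, both taken to be zero on empty cells. Note that

$$E[(y-p(g))(u-g)\mid g]=c(g).\tag{4}$$

*The response in case (a).* Take $\psi(g)=\mathrm{sign}\,p(g)$ and $w(g,y)=\mathrm{sign}(c(g))\,(y-p(g))/(2s)$. By Eq. (4) the payoff is $\mathrm{err}(g)-\mathrm{cov}(g)/(2s)$, and Eq. (1) applies.

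*The response in case (b).* Now $\psi$ is fixed and the second player chooses $W:G\to[0,1/s]$. Negating $(u,q,g,y)$ leaves the payoff unchanged. Averaging $P$ with its mirror image, we may assume that $P$ is symmetric, so that $p$ is odd and $c$ is even. Call a cell $g$ *firm* if $|g|\ge s$ and $gp(g)>0$, and *loose* otherwise. Set

$$W(g)=\begin{cases}1/(2s)&g\text{ is loose},\\(1-p(g))/(2s)&g\text{ is firm and }c(g)\ge0,\\0&g\text{ is firm and }c(g)<0.\end{cases}$$

We construct a partition $Z$ for which the payoff is at most $\mathrm{err}(Z)-\mathrm{cov}(Z)/(2s)$.

On a loose cell $gp(g)/s\le\psi(g)p(g)$, so the conditional payoff is

$$\frac{1-\psi(g)p(g)}2-\frac{E[uq\mid g]-gp(g)}{2s}\ \le\ \frac12-\frac{E[uq\mid g]}{2s}.$$

We merge all loose cells into one cell of $Z$. By symmetry, $u$ and $q$ have mean zero on it. Its error is therefore $1/2$ and its covariance is $E[uq\mid\text{loose}]\ge0$, as required.

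On a firm cell with $c(g)\ge0$ we have $w(g,y)=(y-p(g))/(2s)$. The conditional payoff is $(1-|p(g)|)/2-c(g)/(2s)$, and we keep the cell as it is.

On a firm cell with $c(g)<0$ the conditional payoff is the error of the cell. It suffices to split it into cells of covariance zero without changing the error. Suppose $p(g)>0$; the other sign is symmetric. If the cell has no point with $q<0$, we dissolve it, which costs nothing by Eq. (2). Otherwise, we move a continuously increasing fraction of each point with $q>0$ into a cell of its own. At some moment the mean of $q$ on the remainder reaches zero, and the covariance of the remainder is then $E[uq]\ge0$. Hence its covariance vanishes at that moment or earlier, and we stop there. Every piece has a non-negative mean of $q$, so the total error is unchanged. Equation (1) now applies to $Z$.

*One response for all $P$.* The payoff is affine in each player's choice. The first player's set is convex and the second player's set is a cube. By the minimax theorem, any finite collection of distributions $P$ has a common response with payoff at most $V_s$. By compactness of the cube, one response works for all $P$.

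*From the grid to the interval.* Extend $w$ and $\psi$ by linear interpolation. The Lipschitz constant of $w$ is at most $2/(s\kappa)\le4/(\epsilon s^2)$. In case (b) the stated forms are preserved, because $G$ is symmetric and contains $s$. Given $f$, let $g$ be an unbiased random rounding of $f(x)$ to a neighboring grid point, independent of $y$ given $x$. Conditioned on $(x,y)$, the means of $\psi(g)$ and $w(g,y)$ are $\psi(f(x))$ and $w(f(x),y)$. Also $|w(g,y)(f(x)-g)|\le\kappa/s\le\epsilon$. The payoff of this distribution is thus at least $\mathrm{error}(\psi\circ f)-\mathrm{gap}(f)-\epsilon$, which proves Eq. (3). □

The algorithm, which we call MatchBoost because its potential is matched to the noise, is shown in figure 1. It keeps the sum of the coefficients bounded, as proposed by Mason et al. (2000) and in Section 8 of Freund (2001).

---

**Inputs:** examples $(x_1,y_1),\dots,(x_m,y_m)$; a $(\rho,\tau)$-weak learner; an $L$-Lipschitz weighting function $w$; an output rule $\psi$; an accuracy $\epsilon$.

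**Initialize** $f=0$, $R=1/\rho$ and $\alpha=\epsilon/(4LR^2)$.

**Repeat**

1. Give example $j$ the weight $w_j=w(f(x_j),y_j)$.
2. Call the weak learner with these weights and receive $h$.
3. If $\frac1m\sum_jw_j(Rh(x_j)-f(x_j))\le\epsilon$, stop and **output** $\psi\circ f$.
4. Replace $f$ by $(1-\alpha)f+\alpha Rh$.

---

*Figure 1.* Algorithm MatchBoost.

**Theorem 2.** *Let $|w|\le\lambda$, where $1\le\lambda\le L$, and let $\epsilon\le1$ and $\tau\le\rho\epsilon/\lambda$. MatchBoost stops within $1+8\lambda LR^3/\epsilon^2$ iterations. A sample of size $O(L^2R^4(d+\ln(1/\delta))/\epsilon^2)$ ensures that $\mathrm{gap}(f)\le3\epsilon$ with probability $1-\delta$. The same holds if $w$ also depends on $x$.*

With the functions of Theorem 1, the error is therefore at most $V_s+4\epsilon$ after $O((\rho s\epsilon)^{-3})$ iterations.

**Proof:** The iteration bound is the usual one for the Frank–Wolfe method (Lacoste-Julien, 2016). Throughout, $f/R$ is a vote. The average potential starts at zero and is never below $-\lambda R$. As $|Rh-f|\le2R$, each update decreases it by at least $\alpha\epsilon-2LR^2\alpha^2=\epsilon^2/(8LR^2)$.

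On the last iteration, the guarantee of the weak learner gives

$$\frac1m\sum_jw_jf^*(x_j)\le\frac Rm\sum_jw_jh(x_j)+R\tau\lambda\le\frac1m\sum_jw_jf(x_j)+2\epsilon.$$

So the empirical gap is at most $2\epsilon$. On $[-R,R]$, the map $z\mapsto w(z,y)(f^*(x)-z)$ is bounded by $2R\lambda$ and is $3RL$-Lipschitz. By the facts in Section 3, at the stated sample size the true gap exceeds the empirical gap by at most $\epsilon$. □

## 5. No learner tolerates more noise

A *learner* is any randomized procedure that draws labeled and unlabeled examples, calls an exact weak learner, and outputs a classifier. It may put arbitrary weights on all of $X$, and it receives the complete table of each hypothesis returned. It has no other access to $H$. Its computation and the form of its output are unrestricted. The number of unlabeled examples may be any number that does not grow with $|X|$.

**Theorem 3.** *Let $\mathcal M$ have size $N$, let $0<\epsilon\le1/2$, and let $M\ge(N/\epsilon)^8$ be an integer. Consider a learner that uses $m$ labeled examples and at most $\sqrt M$ calls. Put*

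$$s=\epsilon^{5/2}\sqrt{\frac{\ln M}m}\ \text{ if $\mathcal M$ is a model of label noise},\qquad s=\epsilon^3\,\frac{\ln M}m\ \text{ otherwise}.\tag{5}$$

*Then there are a problem in $\mathcal M$ with $|H|\le4M$ and an exact weak learner for which the expected error of the learner is at least $V_s-3\epsilon$.*

Since $V_s\ge V_0$, no number of examples allows the learner to guarantee an error below $V_0-3\epsilon$.

**Proof:** Choose a profile $\nu\in\mathcal M$ and a partition $Z$ of it with $\mathrm{cov}(Z)\le s$ and $\mathrm{err}(Z)\ge V_s-\epsilon/4$. Within a cell, let $c$ be the covariance, $\bar u$ the mean of $u$, and $\bar u_y$ the mean of $u$ given the label $y$.

*Step 1: trimming the partition.* Dissolve every cell for which one of the following holds:

1. $|c|>s/\epsilon$;
2. one of the labels has probability less than $\epsilon$;
3. $\mathcal M$ is a model of label noise and $|\bar u|>1-\epsilon$.

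Cells of the first kind have total mass at most $\epsilon$, so dissolving them costs at most $\epsilon/2$ in error. A cell of the second kind has error below $\epsilon$. For a cell of the third kind, say with $\bar u>1-\epsilon$, we have $Eq^-\le\Pr[u\le0]<\epsilon$, and Eq. (2) applies. The new partition, which we still call $Z$, thus has $\mathrm{err}(Z)\ge V_s-7\epsilon/4$.

In each cell, $\Pr[y]\,(\bar u_y-\bar u)=yc/2$. On a cell that was not dissolved it follows that

$$\chi:=\frac{(\bar u_y-\bar u)^2}{1-\bar u^2}\le\frac{c^2}{4\epsilon^2(1-\bar u^2)}.$$

We set $\chi=0$ on cells where $u$ is constant. For label noise, $1-\bar u^2\ge\epsilon$ gives $\chi\le s^2/(4\epsilon^5)$. In general, $|c|\le E|u-\bar u|\le1-\bar u^2$, because the mean absolute deviation is largest when $u=\pm1$. This gives $\chi\le s/(4\epsilon^3)$. In both cases, for all cells and labels,

$$\chi\le\frac{\ln M}{4m}.\tag{6}$$

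*Step 2: a random problem.* Let $X=\{1,\dots,n\}$. Give each $x$ an independent copy $(u_x,q_x,Z_x)$ of $(u,q,Z)$. Independently at each $x$, define two kinds of hypotheses.

- The *planted* values $(h_1^*(x),\dots,h_N^*(x))$ form a uniformly random sign vector with average $u_x$.
- The *decoy* values $h_1(x),\dots,h_M(x)$ are independent signs with mean $E[u\mid Z=Z_x]$.

Let $H$ consist of these hypotheses and their negations. Let $f^*$ be the average of the planted ones, so that $f^*(x)=u_x$. The label of $x$ has mean $q_x$. The mass that $\nu$ gives to a pair $(u,q)$ is divided equally among the instances carrying that pair. With probability tending to one as $n\to\infty$, every pair in the support occurs, and then the profile is exactly $\nu$.

The weak learner selects, among the $M+N$ hypotheses, the one with the largest absolute correlation, and returns it with the appropriate sign. Ties are broken by independent uniform priorities, assigned to the hypotheses in advance.

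The expected total variation distance between the distribution of instances and the uniform distribution is $O(n^{-1/2})$. Up to a change of $o(1)$ in the expected error, we may therefore assume that the training, unlabeled and test instances are distinct points chosen independently of the construction.

*Step 3: planted hypotheses are not returned.* Let $\mathcal I$ consist of all the $Z_x$, the chosen instances, the training labels and the learner's coins. Condition on $\mathcal I$. The decoys are independent draws from a product distribution $Q$. A fixed planted hypothesis $h_i^*$ is independent of the decoys and has a product distribution $Q'$. The two distributions differ only on the $m$ training instances, where the mean is $\bar u_y$ in place of $\bar u$. On each such instance their chi-square divergence is $\chi$. By Eq. (6),

$$E_Q\big[(dQ'/dQ)^2\big]\le\Big(1+\frac{\ln M}{4m}\Big)^m\le M^{1/4}.$$

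Let run $0$ be the run of the learner in which the weak learner selects only among the decoys. Let run $i$ be the run in which it selects among the decoys and $h_i^*$. Let $A_i$ be the event that $h_i^*$ is ever selected in run $i$.

If $h_i^*$ had distribution $Q$, the $M+1$ candidates and their priorities would be exchangeable. At most $\sqrt M$ candidates are selected, so $A_i$ would have probability at most $M^{-1/2}$. By the Cauchy–Schwarz inequality, its true probability is at most $(M^{-1/2}M^{1/4})^{1/2}=M^{-1/8}$. Hence some $A_i$ occurs with probability at most $NM^{-1/8}\le\epsilon$.

If no $A_i$ occurs, each run $i$ coincides with run $0$. Every planted hypothesis then loses to the best decoy on every query of run $0$. By induction on the queries, the actual run also coincides with run $0$.

*Step 4: the error.* The prediction of run $0$ is determined by $\mathcal I$, the decoys and their priorities. Given these, the label of the test instance $x$ has mean $E[q\mid Z=Z_x]$. So run $0$ has expected error at least $\mathrm{err}(Z)$, and the actual run has expected error at least $V_s-11\epsilon/4-o(1)$. For large $n$, some outcome of the construction has profile $\nu$ and gives expected error at least $V_s-3\epsilon$. □

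## 6. Potential boosting is universal

For label noise, Theorem 3 says that about $(\ln|H|)/s^2$ labeled examples are needed to improve on $V_s$. The sample size in Theorem 2 grows as $1/s^4$. We close this gap by using each example only once, as in figure 2. The examples that have not yet arrived are replaced by a random walk. This is the random playout method of Cesa-Bianchi and Shamir (2011) and Rakhlin, Shamir, and Sridharan (2012), and it resembles the treatment of the remaining time in boost by majority.

---

**Inputs:** $w$ with $|w|\le\lambda$; an output rule $\psi$; an exact weak learner; a sample size $m$.

**Initialize** an empty list $S$ of weighted instances.

**Do for** $t=1,\dots,m$

1. Call the weak learner $m$ times. Each call is on $S$ together with $m-t$ fresh unlabeled instances, which carry independent uniformly random weights $\pm2\lambda$. Let $f_t$ be the average of the answers.
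2. Draw a labeled example $(x_t,y_t)$. Add $x_t$ to $S$ with the weight $w_t=w(f_t(x_t),y_t)$.

**Output** $\psi\circ f_t$ for a uniformly random $t$.

---

*Figure 2.* The one-pass variant of MatchBoost.

**Theorem 4.** *The vote chosen by the one-pass variant has expected gap $O(\lambda\sqrt{d/m})$.*

**Proof:** For a list $S$, let $S(h)$ be the weighted sum of the values of $h$. Let $S+ax$ be $S$ with the instance $x$ added at weight $a$. Define

$$\Phi_k(S)=E\max_{h\in H}\Big[S(h)+2\lambda\sum_{i=1}^k\xi_ih(x_i')\Big],$$

where the $x_i'$ are random instances and the $\xi_i$ are random signs. Let $S_t$ be the list after iteration $t$. Fix $t$, condition on $S=S_{t-1}$, and put $k=m-t$. Let $\bar f_t$ be the expected answer of the weak learner on this iteration. The function

$$B_x(a)=\Phi_k(S+ax)-\Phi_k(S)-a\bar f_t(x)$$

is convex and vanishes at zero. It is non-negative, as we see by using the maximizer for $S$ as a candidate for $S+ax$. Hence for $|a|\le\lambda$,

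$$B_x(a)\le\tfrac12\big(B_x(2\lambda)+B_x(-2\lambda)\big).$$

The mean of the right side over a random instance $x$ is $\Phi_{k+1}(S)-\Phi_k(S)$. Taking $x=x_t$ and $a=w_t$ gives

$$E\,\Phi_{m-t}(S_t)\le E\,\Phi_{m-t+1}(S_{t-1})+E[w_t\bar f_t(x_t)].$$

We sum over $t$ and use $\Phi_0(S_m)\ge S_m(f^*)$ to get

$$\sum_tE\big[w_t(f^*(x_t)-\bar f_t(x_t))\big]\le\Phi_m(S_0)=O(\lambda\sqrt{dm}).$$

As $f_t$ is an average of $m$ independent answers, $E|f_t(x_t)-\bar f_t(x_t)|\le1/\sqrt m$. Replacing $\bar f_t$ by $f_t$ therefore adds at most $\lambda\sqrt m$. The example $(x_t,y_t)$ is independent of $f_t$, so term $t$ of the resulting sum is $E\,\mathrm{gap}(f_t)$. □

We can now state the main theorem.

**Theorem 5.** *Let $\mathcal M$ be a noise model of size $N$, let $0<\epsilon\le1/2$, and let $M\ge(N/\epsilon)^8$ be an integer. Suppose that some learner, using $m\ge\ln M$ labeled examples and at most $\sqrt M$ calls to an arbitrary exact weak learner, has expected error at most $v$ on every problem in $\mathcal M$ with $|H|\le4M$. Then there are a potential and an output rule with the following properties on every problem in $\mathcal M$.*

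1. *Every stationary vote has error at most $v+4\epsilon$.*
2. *Given any $(\rho,\tau)$-weak learner with $\tau\le\rho\epsilon^4/m$, MatchBoost has error at most $v+7\epsilon$ with probability $1-\delta$. It uses $\mathrm{poly}(m,1/\epsilon,1/\rho)$ iterations and $(d+\ln(1/\delta))\,\mathrm{poly}(m,1/\epsilon,1/\rho)$ examples.*
3. *If $\mathcal M$ is a symmetric model of label noise, the potential is a non-increasing function of the margin, and the output is the weighted majority, randomized near ties. When $|H|\le4M$, the one-pass variant has expected error at most $v+5\epsilon$ using $O(m/\epsilon^7)$ labeled examples and $\mathrm{poly}(m,1/\epsilon)$ calls and unlabeled examples.*

**Proof:** Take $s$ from Eq. (5), and note that $\epsilon^3/m\le s\le1$. Theorem 3 gives $V_s\le v+3\epsilon$. Take the functions of Theorem 1 with $R=1/\rho$. Equation (3) gives the first claim, and Theorem 2 with $\lambda=1/s$ gives the second. For the third, Theorem 4 makes the expected gap at most $\epsilon$ with $O(d/(s\epsilon)^2)=O(\epsilon^{-7}md/\ln M)$ labeled examples, and $d\le\log_2(4M)$. □

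The size $N$ is needed only to build the planted vote, and the cost of the booster does not depend on it. For a model with arbitrary real values of $u$, round $u$ at random and without bias to an average of $N$ signs, with $N$ even. This changes no conditional covariance and preserves label noise. Theorems 3 and 5 then hold for learners that also tolerate this perturbation of $u$, which is at most $2/N$.

The potential is a table of $O(R/(s\epsilon))$ numbers that does not depend on $H$ or on the data. If $\mathcal M$ is described by linear inequalities on a finite set of pairs $(u,q)$, the game in Theorem 1 is a linear program of polynomial size.

## 7. The types of noise that can be overcome

Questions about noise tolerance have now been reduced to calculations with covariances.

### 7.1. *Overcoming noise completely*

Call a profile *monotone* if no two points of its support satisfy $(u-u')(q-q')<0$. For label noise, this means that on each side of the decision boundary the noise rate does not increase with $|u|$. Such noise is known to be tractable (Bylander, 1998; Kalai, 2004). It turns out to be the only label noise for which the Bayes error $\mathrm{opt}=(1-E|q|)/2$ can be guaranteed.

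**Theorem 6.** *Consider a profile with $|u|\ge\gamma$ and $uq>0$, in which $u$ takes both signs. If it is monotone, then $V_s\le\mathrm{opt}+s/(2\gamma)$. Otherwise $V_0>\mathrm{opt}$.*

**Proof:** Suppose the profile is monotone, and let $(u,q)$ and $(u',q')$ be independent draws from a cell. Its covariance is

$$\tfrac12E[(u-u')(q-q')]\ \ge\ 2\gamma\big(Eq^+\Pr[u<0]+Eq^-\Pr[u>0]\big)\ \ge\ 2\gamma\min(Eq^+,Eq^-),$$

where we kept only the pairs of opposite sign. By Eq. (2), $\mathrm{err}(Z)-\mathrm{opt}\le\mathrm{cov}(Z)/(2\gamma)$.

Otherwise, take two points that violate monotonicity. They lie on the same side of the boundary, and the uniform distribution $\sigma$ on them has negative covariance. Let $(u_0,q_0)$ be a point on the other side. The mixture that gives it weight $t$ and gives $\sigma$ weight $1-t$ has covariance

$$(1-t)\big[\mathrm{Cov}_\sigma(u,q)+t(E_\sigma u-u_0)(E_\sigma q-q_0)\big].$$

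The bracket is negative at $t=0$ and equals $E_\sigma[(u-u_0)(q-q_0)]>0$ at $t=1$. It therefore vanishes for some $0<t<1$. Make a small multiple of this mixture into one cell and dissolve the rest of the profile. Then $\mathrm{cov}(Z)=0$, and $\mathrm{err}(Z)>\mathrm{opt}$ by Eq. (2). □

### 7.2. *Bounded noise*

Suppose that $|u|\ge\gamma$ and that $\mathrm{sign}(u)$ is flipped with an instance-dependent probability $r$, where $r\le\eta\le1/2$ and $Er\le\mu\le\eta$. The algorithms for Massart noise cited above guarantee error $\eta$, and the hinge loss guarantees $(1+\gamma)\mu/\gamma$. The exact answer is as follows.

**Theorem 7.** *In this model, with $\eta>0$, the value $V_0$ is the unique $v\in[0,\eta]$ such that*

$$\mu=\frac{2\gamma\eta\,v(1-v)}{\eta-v+\gamma(v+\eta-2\eta v)},$$

*and $V_s\le V_0+s/\gamma^2$.*

**Proof:** In Appendix A. □

For $\gamma=0.1$, $\eta=0.2$ and $\mu=0.02$, the two earlier guarantees are $0.2$ and $0.22$. The optimal error is about $0.079$.

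### 7.3. *When to give up*

Call a model *adversarial* if, whenever it contains the distribution of $(u,q)$, it also contains that of $(u,y)$. Every assumption that concerns only the margin distribution of $f^*$ is of this kind. For these models a convex potential is optimal. Indeed, take $w$ and $\psi$ from Theorem 1 and let

$$\bar\phi(z,y)=\max_{|g|\le R}\Big[\frac{1-y\psi(g)}2-w(g,y)(z-g)\Big].$$

This function is convex in $z$, and taking $g=z$ shows that it bounds the error of $\psi(z)$ from above. Apply Eq. (3) to the problem whose instances are the pairs $(x,y)$, with $f$ equal to the maximizing $g$ for $z=f^*(x)$. It gives $E\bar\phi(f^*(x),y)\le V_s+\epsilon$. A vote minimizing the expectation of $\bar\phi$ therefore has error at most $V_s+\epsilon$.

Under Massart noise, in contrast, the potentials of Theorem 1(b) must give up. Take $\mu=\eta\le1/8$ in Section 7.2, and take $s\le\gamma$ and $\epsilon$ small enough that $V_s+\epsilon\le2\eta$. Let $2\gamma\le z\le1/2$. Apply Eq. (3) to the problems on which $(u,q,f)$ is constant and equal to $(\gamma,1,0)$, $(\gamma,1,z)$ and $(1,1-2\eta,z)$. In this order we obtain

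$$W(0)\ge\frac1{4\gamma},\qquad W(z)\le\frac{4\eta}z,\qquad \eta W(-z)\le W(z)+2\eta.$$

(The proof of Eq. (3) does not use the fact that $f^*$ is a vote.) Hence $W(-z)\le5/z\le(20\gamma/z)\,W(0)$. An example with a large negative margin gets far less weight than an example on the boundary. This is the behavior that BrownBoost was designed to have.

## 8. Boosting without a bet

Choosing a noise model generalizes the bet that BrownBoost makes on the error. For label noise with a margin, no bet is needed. We combine two known ideas: computing a multicalibrated partition, and distilling a classifier into a linear one (Chen et al., 2020). The new point is that, by Theorem 3, the resulting error cannot be improved even by a learner that is told the profile.

**Theorem 8.** *There is an algorithm with the following property. It is given $\gamma,s,\epsilon,\delta\in(0,1)$ and a $(\rho,\tau)$-weak learner with $\tau\le\rho\min(s/8,\epsilon\gamma)$. On every problem whose profile $\nu$ satisfies $uq\ge0$ and $|u|\ge\gamma$, it outputs with probability $1-\delta$ a deterministic weighted majority vote of error at most $V_s(\{\nu\})+s+3\epsilon$. Its time, sample size and number of calls are polynomial in $d$, $1/\gamma$, $1/s$, $1/\epsilon$, $1/\rho$ and $\ln(1/\delta)$.*

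The first stage is given by the next lemma, which is essentially due to Gopalan et al. (2022). Appendix B proves it in our setting, following Globus-Harris et al. (2023).

**Lemma 9.** *If $\tau\le\rho s/8$, then within these resources one can find, with probability $1-\delta/2$, a classifier $b:X\to\{-1,+1\}$ of error at most $V_s(\{\nu\})+s$.*

**Proof of Theorem 8:** Obtain $b$ from the lemma. Define

$$\omega(z)=\frac1{\gamma-z}\ \text{ for }z\le0,\qquad \omega(z)=\frac{\max(\gamma-z,0)}{\gamma^2}\ \text{ for }z\ge0.$$

Run MatchBoost on a fresh sample with the weights $y\,\omega(b(x)f(x))$ and the output rule $\mathrm{sign}$. Theorem 2 applies with $\lambda=1/\gamma$ and $L=1/\gamma^2$, so it suffices to prove

$$\mathrm{error}(\mathrm{sign}f)-\mathrm{error}(b)\le\mathrm{gap}(f).$$

Fix $x$, put $z=f(x)$, and assume by symmetry that $b(x)=1$. The contribution of $x$ to the left side is $q$ if the vote predicts $-1$, and zero otherwise. Its contribution to the gap is $\omega(z)q(u-z)\ge\omega(z)(\gamma|q|-qz)$. For $z\ge0$ this is non-negative, since $\omega$ vanishes beyond $\gamma$. For $z\le0$ the lower bound equals $(\gamma|q|+q|z|)/(\gamma+|z|)$, which is at least $q$. □

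## 9. Conclusions and future work

The limit of noise tolerance is the same for potential boosting as for all learners that work through a weak learner. It is the largest error of a partition in whose cells the reference vote is uncorrelated with the label.

The lower bound depends on the base class being accessible only through the weak learner. A learner that can enumerate the class, or optimize over products of its members, may do better. We have not optimized the powers of $1/\epsilon$ or the number of iterations. We also do not know whether the optimal number of labeled examples can be attained with a merely approximate weak learner.

Finally, we used the fact that every continuous weighting function of one variable is a derivative. With three or more classes the vote is a vector, and the optimal weights need not be the gradient of any potential. Whether potential boosting remains universal in that case is open.

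## Appendix

### A. *Proof of Theorem 7*

For $0\le e\le\eta$ define

$$K(e)=\frac{2\gamma e(1-e)+(\eta-e)(1+\gamma(1-2e))}\eta=\frac{\eta-e+\gamma(e+\eta-2\eta e)}\eta,\qquad J(e)=\frac{2\gamma e(1-e)}{K(e)}.$$

The first expression shows that $K(e)\ge2\gamma e$, and the second that $K(e)\ge\gamma$. Let $e_0=\eta(1+\gamma)/(1-\gamma+2\gamma\eta)$, which lies in $(\eta,1]$. The function $J$ is a positive multiple of $e+(1-e_0)e/(e_0-e)$, so it is increasing and convex. Also $J(0)=0$, $J(\eta)=\eta$ and $J'\ge J'(0)=2\gamma/(1+\gamma)\ge\gamma$. The equation in the theorem is $J(v)=\mu$, and it has a unique solution.

*Upper bound.* Consider a cell with error $e$, covariance $c$ and mean flip probability $\bar r$. By symmetry assume that its mean label is $p=1-2e\ge0$. Then $(q-p)/2$ equals $e-r$ where $u>0$, and $-(1-e-r)\le0$ where $u<0$.

Suppose first that $e\le\eta$. We claim that at every point

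$$\tfrac12(q-p)(u+\gamma p)\ge2\gamma e(1-e)-K(e)\,r.\tag{7}$$

For $u>0$ both sides are affine in $r$. The inequality holds at $r=0$ because $u\ge\gamma$, and at $r=\eta$ because $u\le1$. For $u<0$ we have $u+\gamma p\le-2\gamma e$, so the left side is at least $2\gamma e(1-e-r)$, and we use $K(e)\ge2\gamma e$. The mean of the left side over the cell is $c/2$. Hence $J(e)\le\bar r+|c|/(2\gamma)$.

If $e>\eta$, then $(q-p)u/2\ge\gamma(e-r)$ at every point, so $e\le\bar r+c/(2\gamma)$.

With $e'=\min(e,\eta)$, both cases give

$$J(e')\le\bar r+\frac{|c|}{2\gamma},\qquad e\le e'+\frac{|c|}{2\gamma}.$$

Average over the cells of a partition with $\mathrm{cov}(Z)\le s$. Jensen's inequality gives $J(Ee')\le J(v)+s/(2\gamma)$, so $Ee'\le v+s/(2\gamma^2)$. Thus $\mathrm{err}(Z)\le v+s/\gamma^2$.

*Lower bound.* Put mass $\mu/\eta$ on $(u,r)=(1,\eta)$, mass $v-\mu$ on $(-\gamma,0)$, and the remaining mass on $(\gamma,0)$. Convexity of $J$ gives $\mu\le v\le\eta$, so all three masses are non-negative. Take the partition with a single cell. The label is $-1$ with probability $v$, so its error is $v$. All three points give equality in Eq. (7), so its covariance is $2K(v)(J(v)-\mu)=0$. □

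### B. *Proof of Lemma 9*

Let $a=\rho s/4$. We maintain a predictor $\pi$, initially zero, with values in a grid of $O(1/a^2)$ points that covers $[-1,1]$ with spacing at most $a^2/16$. Its level sets form a partition $Z$.

On each iteration draw a fresh sample. Take it large enough that, for all choices of one number $c_z\in[-1,1]$ and one hypothesis $h_z\in H$ per cell, the empirical means of $(y-c_Z)^2$ and $(y-c_Z)h_Z(x)$ are within $a^2/8$ of their true means. By uniform convergence, samples of size $\mathrm{poly}(1/a)(d+\ln(1/\delta))$ ensure this on all $O(1/a^2)$ iterations with probability $1-\delta/2$.

Let $c_z$ be the empirical mean label in cell $z$, or zero if the cell has no examples. Since this choice minimizes the empirical squared error,

$$E(y-c_Z)^2\le E(y-\pi(x))^2+a^2/4,\qquad E\big|c_Z-E[y\mid Z]\big|\le a/2.\tag{8}$$

In each cell, call the weak learner with the weights $y_j-c_z$ to obtain $h_z$. Let $\Delta$ be the empirical mean of $(y-c_Z)h_Z(x)$.

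If $\Delta>2a$, the true mean is at least $a$, and so $E(y-c_Z-ah_Z(x))^2\le E(y-c_Z)^2-a^2$. Replace $\pi$ by $c_Z+ah_Z$, clipped to $[-1,1]$ and rounded to the grid. Clipping does not increase the squared error, and rounding adds at most $a^2/4$. By Eq. (8) the squared error of $\pi$ falls by at least $a^2/2$. This can happen at most $2/a^2$ times.

If $\Delta\le2a$, stop and output $b=\mathrm{sign}(c_Z)$. By the guarantee of the weak learner, every choice of hypotheses $h_z'$ has

$$E[(y-c_Z)h'_Z(x)]\le\frac{2a+2\tau}\rho+\frac{a^2}8\le\frac{3s}4+\frac{a^2}8.$$

By averaging, the same bound holds with $f^*$ or $-f^*$ in place of each $h_z'$. Together with Eq. (8), this gives $\mathrm{cov}(Z)\le3s/4+a^2/8+a/2\le s$. Hence $\mathrm{err}(Z)\le V_s(\{\nu\})$. By Eq. (8) again, the error of $b$ exceeds $\mathrm{err}(Z)$ by at most $a/2\le s$. □
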